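# How Much Reward Can a Markov State Abstraction Hide?

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that acts through a Markov state abstraction experiences an ordinary Markov decision process (MDP). However, the discarded information may still be useful for control, and no abstract experience can reveal this. We ask how much an agent that sees the ground state could be earning, given only the abstract MDP. For abstractions satisfying the Inverse Model and Density Ratio conditions of Allen et al. (2021), we determine the worst case exactly, for long-run reward in finite communicating abstract MDPs. In the worst case, the ground agent can distort the abstract dynamics in any way that preserves the inverse model, provided the KL divergence of the distortion is at most the mutual information between its action and the next abstract state. Nothing more is possible, so the answer is the value of a convex program. Discarding $O(\log(1/\varepsilon))$ bits suffices to come within $\varepsilon$ of this value, and this order is optimal.

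## 1 Introduction

Reinforcement learning agents with rich observations usually act on a compressed state. The compression should be Markov, so that standard algorithms apply to it. Allen et al. (2021) give two reward-free conditions that guarantee this, one on inverse dynamics models and one on density ratios. They argue that once an abstraction is Markov and simulates the ground MDP accurately, the remaining information can safely be dropped.

But that guarantee covers only policies that use the abstraction. Their own Appendix F contains a Markov abstraction that merges two states with different futures, and an agent that could tell these states apart might act differently. This suggests a question that, to our knowledge, has not been asked. *Suppose both conditions hold exactly and we know the abstract MDP perfectly. How large can the optimal ground value be?*

We answer this question for long-run reward. By timing its actions to the hidden state, a ground agent can make abstract transitions occur at frequencies that differ from the abstract model. Apart from linear constraints, the only limit on these frequencies is

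$$
\text{KL divergence from the abstract dynamics}\ \le\ I(a;z'\mid z).
$$

The right-hand side is the information that the next abstract state carries about the action. If the abstraction is only required to be Markov, it becomes the action entropy $H(a\mid z)$.

We prove the limit for every ground MDP, and we build small ground MDPs that approach it while satisfying both conditions exactly. One consequence is that a variable can pass every abstract test of being uncontrollable and still be controllable, to an extent set by the agent's control over unrelated variables. Another is a rank test for when the two conditions rule out any loss.

## 2 Background

An MDP $M$ has a finite or countable state set $X$, a finite action set $A$, dynamics $T(x'|a,x)$, bounded rewards $R(x',a,x)$, and an initial distribution $P_0$. Policies may be randomized and history-dependent. The normalized optimal value and the *gain* are

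$$
J_\gamma(M):=\sup_\pi\,(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tR(x_{t+1},a_t,x_t),\qquad g(M):=\limsup_{\gamma\to1}J_\gamma(M).
$$

We use two standard facts (Puterman, 1994). In a finite MDP, $g(M)$ is the optimal long-run average reward, and a deterministic stationary policy attains it. If the MDP is also *communicating*, meaning that every state can reach every other, then some function $h$ satisfies

$$
g(M)+h(x)=\max_a\sum_{x'}T(x'|a,x)\big[R(x',a,x)+h(x')\big].\tag{1}
$$

Logarithms are natural. We write $H_2$ for binary entropy and $\mathrm{kl}$ for the KL divergence between Bernoulli distributions.

### 2.1 Markov State Abstractions

An abstraction $\phi:X\to Z$ assigns each ground state $x$ an abstract state $z=\phi(x)$, which we also write as $x\in z$. An *abstract policy* depends only on abstract states and past actions, and $\Pi_\phi$ denotes the memoryless abstract policies.

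Allen et al. call $\phi$ a *Markov state abstraction* if, under each policy in $\Pi_\phi$, the belief $\Pr(x_t|z_t)$ is unchanged by conditioning on earlier abstract states and actions. They prove that two conditions suffice, when imposed at every time and for every policy in $\Pi_\phi$:

1. **Inverse Model.** $\Pr(a|x,x')=\Pr(a|z,z')$.
2. **Density Ratio.** $\Pr(x'|z)/\Pr(x')=\Pr(z'|z)/\Pr(z')$.

Each equality is required wherever both sides are defined.

### 2.2 A Switch and the Weather

Let the abstract state be a pair of bits $(s,w)$, a switch and the weather. The action $a\in\{0,1\}$ sets $s'=a$, except that with probability $\xi<1/2$ the switch slips to the other position. Independently, the weather is sunny ($w'=1$) with probability $p\in(0,1)$. The reward is $w'$, so every policy earns $p$.

Now let $p=1/2$. Suppose the ground state has one more bit $b$, redrawn uniformly at each step, and that $w'=1$ exactly when $s'=b$. Discarding $b$ yields the abstract MDP above, and both conditions hold. Yet a ground agent that plays $a=b$ earns $1-\xi$. We will see that no ground MDP satisfying the conditions does better, and we will find the corresponding value for every $p$.

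## 3 Related Work

### 3.1 Value Loss from Abstraction

Bisimulation preserves optimal values. Its approximate versions bound the loss by the differences between merged ground states (Dean et al., 1997; Ferns et al., 2004; Abel et al., 2016), and so require knowledge of the ground MDP. Rakelly et al. (2021) show by counterexample that inverse and state-only information objectives can each be insufficient for control. We instead fix an arbitrary abstract MDP and compute the largest loss compatible with it.

### 3.2 Inverse Models and Markov Functions

Hutter and Hansen (2022) describe the dynamics that share a given inverse model and give a rank condition for uniqueness. Our linear constraints and the rank test in Section 7 rest on the same linear algebra. The belief-preserving identity (6) in our construction is a controlled version of the criterion of Rogers and Pitman (1981).

### 3.3 Lookahead

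A discarded variable can act as a forecast, so our problem is related to information relaxation (Brown et al., 2010) and transition lookahead. Merlis et al. (2024) show that one step of transition lookahead can multiply value by an exponential factor. Pla et al. (2026a) prove that exact planning with two steps is NP-hard, and Pla et al. (2026b) study near-optimal learning with several steps. These works fix the form of the forecast, whereas we optimize over it.

The closest classical result gives the speed of a multitype branching random walk (Kingman, 1975; Biggins, 1976). It describes the best path through an independently sampled lookahead tree, and it has the formula of our Corollary 1.1. That corollary can therefore be read as a worst-case, finite-state form of the classical theorem. Lookahead trees do not settle our main case. They generally violate the Inverse Model condition, because the surviving subtree reveals the action.

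### 3.4 Information Constraints

Gossner et al. (2006) use an entropy inequality to characterize the frequencies attainable when a forecaster signals the future to a partner. Our theorem has a similar form, although here a single agent changes the statistics of the environment itself. The exponential inequality behind our upper bound is of the kind used for feedback control by Sagawa and Ueda (2010). The counter in our construction is inspired by the work-storage ladders of thermodynamics (e.g., Skrzypczyk et al., 2014).

## 4 Hidden Value

Fix a finite communicating MDP $\bar M$ with states $Z$, dynamics $\bar T$, rewards $\bar R$, initial distribution $\bar P_0$, and gain $\bar g$. We assume that in at least one state, two actions have different transition distributions. Positive constants $c,C$ depend only on $\bar M$ and may change from line to line.

**Definition 1 (Realization).** *An MDP $M$ with abstraction $\phi$ is a realization of $\bar M$ if $R(x',a,x)=\bar R(\phi(x'),a,\phi(x))$ and, under uniformly random actions, $(z_0,a_0,z_1,\dots)$ has the same law as in $\bar M$. The realization has type IR if the Inverse Model and Density Ratio conditions hold, and type MA if $\phi$ is a Markov state abstraction.*

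The two laws then agree under every abstract policy, since changing the policy multiplies both path probabilities by the same factor. An abstract agent therefore cannot distinguish one realization from another. Rewards are fully visible, so any loss comes from the dynamics.

**Definition 2 (Hidden Value).** *For $\star\in\{\mathrm{IR},\mathrm{MA}\}$, the hidden value $g_\star$ is the supremum of $g(M)$ over realizations of type $\star$.*

To compute it, we describe what a ground agent's behavior looks like through $\phi$. A *frequency* is a distribution $Q$ on the triples $(z,a,z')$ with $\bar T(z'|a,z)>0$. It is *balanced* if $z$ and $z'$ have the same marginal. Its divergence from the abstract model is

$$
D(Q):=\mathbb E_Q\log\frac{Q(z'|a,z)}{\bar T(z'|a,z)}.
$$

For a ground policy, let $Q_t$ be the law of $(z_t,a_t,z_{t+1})$. The policy's *long-run frequencies* are the limit points of $\frac1n\sum_{t<n}Q_t$. Its *discounted frequency* is $(1-\gamma)\sum_t\gamma^tQ_t$.

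A *tilt* at $z$ is a nonnegative function $u$ on the possible successors of $z$ such that

$$
\sum_{z'}\bar T(z'|a,z)\,u(z')=1\quad\text{for every }a\in A.
$$

Multiplying the dynamics at $z$ by a tilt gives valid dynamics with the same inverse model. We call $Q$ *tilted* if, whenever $Q(z,a)>0$, there is a tilt $u_{z,a}$ at $z$ with $Q(z'|a,z)=\bar T(z'|a,z)u_{z,a}(z')$.

### 4.1 An Exact Characterization

Define

$$
\begin{aligned}
\mathcal Q_{\mathrm{IR}}&:=\{Q\text{ balanced and tilted}:\ D(Q)\le I_Q(a;z'\mid z)\},\\
\mathcal Q_{\mathrm{MA}}&:=\{Q\text{ balanced}:\ D(Q)\le H_Q(a\mid z)\}.
\end{aligned}
$$

**Theorem 1.** *For each type $\star$, the set $\mathcal Q_\star$ is compact and convex. It is the closure of the set of long-run frequencies of ground policies in realizations of that type. Moreover,*

$$
g_\star=\lim_{\gamma\to1}\ \sup_{M\text{ of type }\star}J_\gamma(M)=\max_{Q\in\mathcal Q_\star}\mathbb E_Q\bar R .
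$$

*These statements remain true if type IR is enlarged by dropping the Density Ratio condition, and if type MA is enlarged to all realizations.*

The two budgets for $D(Q)$ differ by $H_Q(a|z,z')$, the least cross-entropy that an inverse model can achieve on data drawn from $Q$. For type MA, the maximum has a spectral form.

**Corollary 1.1.** *Let $\lambda(\beta)$ be the Perron root of the matrix with entries $\sum_a\bar T(z'|a,z)e^{\beta\bar R(z',a,z)}$. Then*

$$
g_{\mathrm{MA}}=\inf_{\beta>0}\frac{\log\lambda(\beta)}{\beta}.
$$

The worst case is approached by small realizations, at polynomial horizons.

**Theorem 2.** *For every $Q^*\in\mathcal Q_\star$ and $\delta\in(0,1/2]$, there is a realization of type $\star$ with at most $C\delta^{-8}$ states such that:*

1. *One stationary ground policy has long-run frequency within $C\delta$ of $Q^*$ in $\ell_1$. The same holds for its discounted frequency whenever $1-\gamma\le c\delta^7$.*
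2. *Under every abstract policy and at every time, $H(x_t|z_t)\le C\delta\log(2/\delta)$.*

The proofs are in Appendix A.

### 4.2 Consequences for the Training Objective

Allen et al. train with cross-entropy losses that encode stronger conditions than those of Section 2.1. They show that the stronger conditions imply kinematic inseparability (Misra et al., 2020), under which merged states have identical dynamics and no value is lost.

For long-run reward, this protection does not survive approximation. With optimal prediction heads, their inverse and contrastive losses are conditional entropies given $(z,z')$. Conditioning on $(x,x')$ instead lowers each by at most $H(x|z)+H(x'|z')$. By Theorem 2, both losses can be arbitrarily close to optimal on data from every abstract policy, while the ground gain is arbitrarily close to $g_{\mathrm{IR}}$.

## 5 Building a Worst-Case Realization

We now describe the realizations of Theorem 2. The discarded information consists of a recommended action and a counter.

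**Outcomes.** To treat both types together, define the *outcome* of a step to be $y=z'$ for type IR and $y=(a,z')$ for type MA. Write $y^+$ for the next abstract state, $\bar T(y|a,z)$ for the law of the outcome in $\bar M$, and $Y_z$ for the outcomes possible at $z$ under some action. Thus for type MA, $\bar T((b,z')|a,z)=\mathbf 1[a=b]\,\bar T(z'|a,z)$. From now on, a tilt is a function $u:Y_z\to[0,\infty)$ with $\sum_y\bar T(y|a,z)u(y)=1$ for all $a$.

For type MA, every frequency is tilted: take $u_{z,a}(a,z')=Q(z'|a,z)/\bar T(z'|a,z)$ and $u_{z,a}(b,z')=1$ for $b\ne a$. Also, $I_Q(a;y|z)=H_Q(a|z)$. So for both types, $\mathcal Q_\star$ consists of the balanced tilted frequencies with nonnegative *surplus*

$$
\sigma(Q):=I_Q(a;y|z)-D(Q)=\mathbb E_Q\log\frac{\bar T(y|a,z)}{Q(y|z)}.\tag{2}
$$

The surplus is $H_Q(y|z)$ plus a linear function of $Q$, so it is continuous and concave. Let $\tau$ be the smallest positive entry of $\bar T$. Every tilt is at most $1/\tau$. The tilted frequencies form a polytope, since their constraints are linear in the bounded variables $Q(z,a)$ and $Q(z,a)u_{z,a}(y)$. Hence $\mathcal Q_\star$ is compact and convex.

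**Target frequency.** Let $Q^0$ be the stationary frequency of the uniform policy in $\bar M$. It has $D(Q^0)=0$. Since actions matter in some state, $\sigma_0:=\sigma(Q^0)>0$. Put

$$
Q:=(1-\delta)Q^*+\delta Q^0,\qquad \theta:=\delta\sigma_0/3 .
$$

Then $Q$ is balanced and tilted, with tilts $u_{z,b}$ say. It satisfies $\sigma(Q)\ge3\theta$ and gives every possible triple mass at least $c\delta$. Whenever $\bar T(y|b,z)>0$, define

$$
k(z,b,y):=\Big\lfloor\frac1\theta\log\frac{\bar T(y|b,z)}{Q(y|z)}\Big\rfloor-1 .
$$

Using (2) and the identity $Q(y|z)=\sum_bQ(b|z)\bar T(y|b,z)u_{z,b}(y)$, we obtain

$$
\mathbb E_Qk\ge1,\qquad \sum_{b:\,\bar T(y|b,z)>0}Q(b|z)\,u_{z,b}(y)\,e^{\theta k(z,b,y)}\le e^{-\theta}.\tag{3}
$$

Set $K:=\max|k|$, $N:=\lceil K\delta^{-5}\rceil$, and $L:=1+KN$.

**Tips and charge.** Each abstract state $z$ contains one *idle* state $o_z$ and *charged* states $(z,b,j)$. Here $b\in A$ is a recommended action, or *tip*, and $j\in\{1,\dots,L\}$ is the *charge*. The abstract agent's belief within $z$ will be

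$$
B(z,b,j):=\frac{\delta\tau}{4}(1-e^{-\theta})e^{-\theta(j-1)}Q(b|z),\qquad B(o_z):=1-\alpha,\tag{4}
$$

where $\alpha\le\delta\tau/4$ is the total weight of the charged states in $z$. Let $P_0(x):=\bar P_0(\phi(x))B(x)$. The dynamics take the form

$$
\Pr(y,x'|a,x)=\bar T(y|a,\phi(x))\,G_y(x,x'),\qquad x'\in y^+,\tag{5}
$$

for matrices $G_y$ defined as follows. Let $x=(z,b,j)$ be charged and let $y\in Y_z$.

- If $\bar T(y|b,z)>0$ and $j':=j+k(z,b,y)$ lies in $\{1,\dots,L\}$, put $G_y(x,(y^+,b',j')):=u_{z,b}(y)Q(b'|y^+)$ for every $b'$.
- Otherwise, put $G_y(x,o_{y^+}):=u_{z,b}(y)$.

The other entries of the row are zero.

**Idle states.** We define the row of $o_z$ by requiring

$$
\sum_{x\in z}B(x)G_y(x,x')=B(x')\qquad\text{for all }y\in Y_z,\ x'\in y^+.\tag{6}
$$

The idle state thus supplies whatever probability is needed to restore the belief after each outcome. The second inequality in (3) will ensure that this row is nonnegative.

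**Ground policy.** The ground agent follows the tip when charged and acts uniformly when idle. While it is charged, its transitions follow $Q$. By the first inequality in (3), its charge tends to grow, so it spends little time idle. An abstract agent cannot read the tips, and it is idle with probability $1-\alpha$ at every step.

## 6 Controlling the Weather

We return to the example of Section 2.2. Viewed as a communication channel, the switch has capacity $\log2-H_2(\xi)$.

**Proposition 3.** *In the switch-and-weather MDP,*

$$
g_{\mathrm{IR}}=\max\{g:\mathrm{kl}(g\|p)\le\log2-H_2(\xi)\},\qquad g_{\mathrm{MA}}=\max\{g:\mathrm{kl}(g\|p)\le\log2\}.
$$

In the worst case, all of the agent's control over the switch can be converted into control over the weather. For $p=1/2$ we get $g_{\mathrm{IR}}=1-\xi$ and $g_{\mathrm{MA}}=1$, so the Inverse Model condition makes a real difference.

For $p=0.1$ and $\xi=0$, both values are about $0.58$. Even knowing the next weather under both actions would yield at most $0.2$, if that forecast were redrawn independently at each step. In this regime no finite realization attains the hidden value.

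**Theorem 4.** *If $\xi=0$ and $p<1/2$, every realization with $n$ states has $g(M)\le g_{\mathrm{IR}}-cn^{-4}$.*

Together with Theorem 2, this shows that coming within $\varepsilon$ of the hidden value in this example takes $\log|X|=\Theta(\log(1/\varepsilon))$ bits.

## 7 When the Conditions Guarantee Optimality

Call $z$ *complete* if the matrix $[\bar T(z'|a,z)]_{a,z'}$ has rank equal to the number of possible successors of $z$. Equivalently, the only type-IR tilt at $z$ is the constant 1. States with deterministic dynamics, such as those of a gridworld, are complete. States with more successors than actions never are.

**Proposition 5.** *We have $g_{\mathrm{IR}}=\bar g$ for every reward function if and only if every abstract state is complete. If some state is incomplete and all entries of $\bar T$ are positive, then $g_{\mathrm{IR}}>\bar g$ for every reward function outside a finite union of hyperplanes.*

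The second statement holds because a tilt of size $\zeta$ changes the reward to first order but costs only order $\zeta^2$ in divergence. A small amount of random action covers that cost.

## 8 Conclusion

We have determined how much long-run reward a Markov state abstraction can hide, as a function of the abstract MDP alone. Under the Inverse Model and Density Ratio conditions, the possible distortion of the abstract dynamics is limited exactly by the information that actions leave in the next abstract state.

At a fixed discount factor our argument gives only an upper bound (Lemma A.2), which becomes exact as $\gamma\to1$. The exact discounted value remains open, as do the best exponent between Theorems 2 and 4 and the case of continuous abstract states.

## Appendix A: Proofs

### A.1 The Upper Bound

In this subsection, $M$ is any realization, with unreachable states deleted. When outcomes have type IR, we also assume the Inverse Model condition. The first lemma factors the ground dynamics, and the second derives the information constraint from that factorization.

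An *outcome path* is a sequence $\omega=(z_0,y_0,\dots,y_{n-1})$ with $y_t\in Y_{z_t}$, where $z_{t+1}=y_t^+$.

**Lemma A.1.** *The dynamics have the form (5) with $G_y\ge0$. For every $x$, the function $u_x(y):=\sum_{x'}G_y(x,x')$ is a tilt. For every outcome path $\omega$,*

$$
m(\omega):=\sum_{x_0\in z_0,\dots,x_n\in z_n}P_0(x_0)\prod_{t<n}G_{y_t}(x_t,x_{t+1})=\bar P_0(z_0).\tag{7}
$$

**Proof.** Since $x$ is reachable, $T(x'|a,x)>0$ implies $\bar T(z'|a,z)>0$. For type MA, take $G_{(a,z')}(x,x')=T(x'|a,x)/\bar T(z'|a,z)$. For type IR, take

$$
G_{z'}(x,x')=\frac{\sum_bT(x'|b,x)}{\sum_b\bar T(z'|b,z)}.
$$

If the numerator vanishes, (5) is immediate. Otherwise, the Inverse Model condition for the uniform policy says

$$
\frac{T(x'|a,x)}{\sum_bT(x'|b,x)}=\frac{\bar T(z'|a,z)}{\sum_b\bar T(z'|b,z)},
$$

which is (5). Summing (5) over $(y,x')$ shows that $u_x$ is a tilt.

Given $\omega$, choose actions with $\bar T(y_t|a_t,z_t)>0$. Under the uniform policy, these actions and $\omega$ have probability $|A|^{-n}m(\omega)\prod_t\bar T(y_t|a_t,z_t)$ in $M$. In $\bar M$, their probability is the same expression with $\bar P_0(z_0)$ in place of $m(\omega)$. Definition 1 gives (7). ∎

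**Lemma A.2.** *Fix a ground policy and weights $\ell_0\ge\ell_1\ge\cdots\ge0$ that sum to 1. Then $Q=\sum_t\ell_tQ_t$ is tilted, $\sigma(Q)\ge0$, and the two state marginals of $Q$ differ by at most $2\ell_0$ in $\ell_1$ distance.*

**Proof.** By (5), $Q(y|a,z)$ is $\bar T(y|a,z)$ times an average of the tilts $u_x$ with $x\in z$. So $Q$ is tilted. The bound on the marginals follows by telescoping.

Let $W(\cdot|z)$ be any probability distribution on $Y_z$. We claim that for every $n$,

$$
\mathbb E\prod_{t<n}\frac{W(y_t|z_t)}{\bar T(y_t|a_t,z_t)}\le1.\tag{8}
$$

Expand the expectation using (5). The factors $\bar T$ cancel. After adding nonnegative terms for the impossible action sequences, the expectation is at most

$$
\sum_\omega\prod_tW(y_t|z_t)\sum_{x_0\in z_0,\dots,x_n\in z_n}P_0(x_0)\prod_tG_{y_t}(x_t,x_{t+1})\sum_{a_0,\dots,a_{n-1}}\prod_t\pi(a_t|x_{\le t},a_{<t}).
$$

The innermost sum is 1, and the middle sum is then $\bar P_0(z_0)$ by (7). What remains is the total mass of a probability distribution on outcome paths. This proves (8).

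Take $W=Q(\cdot|z)$, defined arbitrarily where $Q(z)=0$. For $t$ with $\ell_t>0$, put $e_t=\mathbb E_{Q_t}\log(\bar T/W)$. These numbers are uniformly bounded. Jensen's inequality and (8) give $\sum_{t<n}e_t\ge0$ whenever $\ell_{n-1}>0$. Therefore

$$
\sigma(Q)=\sum_t\ell_te_t=\sum_{n\ge1}(\ell_{n-1}-\ell_n)\sum_{t<n}e_t\ge0.\qquad∎
$$

### A.2 The Construction

We first check that Section 5 defines a realization of the required type. We then show that the ground agent is rarely idle, and conclude that its frequency is close to the target.

**Lemma A.3.** *The construction is a realization of type $\star$. Under every abstract policy, the law of $x_t$ given the abstract history is $B$ restricted to $z_t$. Moreover,*

$$
G_y(o_z,o_{y^+})\ge\tfrac12,\qquad G_y(o_z,x')\ge(1-e^{-\theta})B(x')\quad\text{for charged }x'\in y^+.\tag{9}
$$

**Proof.** Fix $z$ and $y\in Y_z$. Let $F(x')$ be the contribution of the charged states to the left side of (6), so that

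$$
G_y(o_z,x')=\frac{B(x')-F(x')}{1-\alpha}.
$$

If $x'=(y^+,b',j')$, only states of the form $(z,b,j'-k(z,b,y))$ contribute. By (3) and (4),

$$
F(x')\le B(x')\sum_{b:\,\bar T(y|b,z)>0}Q(b|z)u_{z,b}(y)e^{\theta k(z,b,y)}\le e^{-\theta}B(x').
$$

If $x'$ is idle, then $F(x')\le\alpha/\tau\le1/4$ and $B(x')\ge3/4$. This proves (9), so all entries of $G_y$ are nonnegative.

Equation (5) defines a probability distribution for each action exactly when $u_x(y)=\sum_{x'}G_y(x,x')$ is a tilt. For a charged state, $u_x=u_{z,b}$. Summing (6) over $x'$ gives $\sum_{x\in z}B(x)u_x=1$. Hence $u_{o_z}$ is an affine combination of the constant tilt 1 and the tilts $u_{z,b}$. Being nonnegative, it is a tilt.

Suppose $x_t$ has law $B$ on $z_t$ given the abstract history, as is true at $t=0$. An abstract policy's action does not change this law. By (5) and (6), the next pair $(y,x')$ has conditional probability $\bar T(y|a_t,z_t)B(x')$. By induction, the abstract process is $\bar M$ and the belief is always $B$. In particular, $\phi$ is a Markov state abstraction.

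For type IR and $\pi\in\Pi_\phi$, the probability $\Pr(a|x,x')$ is proportional to $\pi(a|z)\bar T(z'|a,z)G_{z'}(x,x')$. The last factor does not depend on $a$, which gives the Inverse Model condition. At every time, $\Pr(x'|z)=\Pr(z'|z)B(x')$ and $\Pr(x')=\Pr(z')B(x')$. This gives the Density Ratio condition. ∎

Let $P$ be the transition matrix of the ground policy from Section 5. Fix $\gamma\in[1-\frac1{2N},1]$, and let $\mu$ be any distribution with

$$
\mu=(1-\gamma)P_0+\gamma\mu P.\tag{10}
$$

For $\gamma<1$, this is the discounted state distribution. For $\gamma=1$, the long-run state distribution is one solution. In both cases $\mu$ is stationary for the chain that follows $P$ with probability $\gamma$ and otherwise restarts from $P_0$. Let $\iota$ be the total mass that $\mu$ gives to idle states.

**Lemma A.4.** $\iota\le C\delta^2$.

We use a standard ballot-type argument to show that a newly charged agent often stays charged for $N$ steps. These long excursions leave little time for being idle.

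**Proof.** Consider the auxiliary chain with $z_0$ drawn from the state marginal of $Q$, $(b_t,y_t)\sim Q(\cdot|z_t)$, and $z_{t+1}=y_t^+$. It is stationary because $Q$ is balanced. Write

$$
k_t=k(z_t,b_t,y_t),\qquad S_n=\sum_{t<n}k_t,\qquad m_n=\min_{0\le i\le n}S_i,\qquad U=\min_{1\le i\le N}S_i .
$$

Let $m'_n$ be the analogue of $m_n$ for the sequence $k_1,k_2,\dots$. Then $U=k_0+m'_{N-1}$ and $m_N=\min(0,U)$. By stationarity and (3),

$$
\mathbb E\max(U,0)=\mathbb Ek_0+\mathbb Em_{N-1}-\mathbb Em_N\ge1 .
$$

Since $U\le K$, we get $\Pr(U>0)\ge1/K$. Choose $z^*$ with $\Pr(U>0\mid z_0=z^*)\ge1/K$.

Start the chain $P$ at $(z^*,b,1)$ with $b\sim Q(\cdot|z^*)$. Until it becomes idle, it evolves as the auxiliary chain, with charge $1+S_n$. The charge cannot exceed $L=1+KN$ within $N$ steps. So the chain stays charged for $N$ steps with probability at least $1/K$.

By (9), $P(o_z,o_{z'})\ge\tau/(2|A|)$ whenever $z'$ is a possible successor of $z$. Since $\mu\ge\frac12\mu P$ and $\bar M$ is communicating, every idle state has mass at least $c\iota$. For a predecessor $z$ of $z^*$, (4) and (9) give

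$$
P\big(o_z,(z^*,b,1)\big)\ge c\delta^3Q(b|z^*).
$$

Now run the restarting chain from $\mu$. For $1\le n\le N$, consider the event that $x_{N-n}$ is idle, $x_{N-n+1},\dots,x_N$ are charged, and none of these $n$ steps is a restart. The $N$ events are disjoint. Because $\gamma^n\ge1/2$, each has probability at least $c\iota\delta^3/K$. Thus $\iota\le CK/(N\delta^3)\le C\delta^2$. ∎

**Proof of Theorem 2.** Let $Q^\mu$ be the frequency of one step of $P$ from $\mu$. Put $f(z)=Q^\mu(z)/Q(z)$, and write $fQ$ for the distribution $f(z)Q(z,b,y)$.

Both $P_0(z,b,j)$ and every transition probability into $(z,b,j)$ depend on $b$ only through the factor $Q(b|z)$. For transitions out of idle states, this is because $B$ and $F$ both have that form. By (10), the same holds for $\mu(z,b,j)$. Given that the agent is charged in $z$, its action and outcome therefore have law $Q(\cdot|z)$. Hence

$$
\|Q^\mu-fQ\|_1\le2\iota .
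$$

Let $f_+>f_-$ be consecutive values of $f$, and let $E=\{z:f(z)\ge f_+\}$. Since $Q$ is balanced, its flow from $E$ to the complement equals its flow back. This flow is at least $c\delta$, because $\bar M$ is communicating. The net flow of $fQ$ out of $E$ is thus at least $c\delta(f_+-f_-)$. By (10), the net flow of $Q^\mu$ out of $E$ is at most $1-\gamma\le\delta^2$. So

$$
c\delta(f_+-f_-)\le2\iota+\delta^2\le C\delta^2 .
$$

The function $f$ takes at most $|Z|$ values and has mean 1 under $Q$. It follows that $\|f-1\|_\infty\le C\delta$, and so $\|Q^\mu-Q^*\|_1\le C\delta$.

Since $Q(y|z)\ge c\delta$, we have $K\le C\delta^{-1}\log(2/\delta)$. Hence $N\le C\delta^{-7}$ and $L\le C\delta^{-8}$, which give the stated range of $\gamma$ and number of states. Finally, Lemma A.3 gives

$$
H(x_t|z_t)\le H_2(\alpha)+\alpha\log(|A|L)\le C\delta\log(2/\delta).\qquad∎
$$

### A.3 Main Theorem and Corollary

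**Proof of Theorem 1.** Compactness and convexity were shown in Section 5. Apply Lemma A.2 with uniform weights on the first $n$ steps and let $n\to\infty$. The tilted frequencies form a closed set on which $\sigma$ is continuous, so every long-run frequency lies in $\mathcal Q_\star$. By Theorem 2, long-run frequencies are dense in $\mathcal Q_\star$.

Next take any sequence of realizations, policies, and discount factors tending to 1. By Lemma A.2 with $\ell_t=(1-\gamma)\gamma^t$, every limit point of the discounted frequencies lies in $\mathcal Q_\star$. Hence

$$
g_\star\le\limsup_{\gamma\to1}\ \sup_MJ_\gamma(M)\le\max_{Q\in\mathcal Q_\star}\mathbb E_Q\bar R .
$$

Theorem 2, applied to a maximizer, shows that $g_\star$ and $\liminf_{\gamma\to1}\sup_MJ_\gamma(M)$ are both at least this maximum. The last sentence of the theorem follows because Section A.1 used only the weaker hypotheses. ∎

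**Proof of Corollary 1.1.** The matrix is irreducible. Let $r>0$ be its right Perron vector, and define the transition kernel

$$
\tilde Q(a,z'|z)=\frac{\bar T(z'|a,z)\,e^{\beta\bar R(z',a,z)}\,r(z')}{\lambda(\beta)\,r(z)}.
$$

For balanced $Q$, the terms involving $r$ cancel in expectation, so (2) gives

$$
\beta\,\mathbb E_Q\bar R+\sigma(Q)=\log\lambda(\beta)-\mathbb E_Q\log\frac{Q(a,z'|z)}{\tilde Q(a,z'|z)}.
$$

The maximum over balanced $Q$ is therefore $\log\lambda(\beta)$, attained at the stationary frequency of $\tilde Q$. Since $\sigma(Q^0)>0$, Slater's condition holds, and Lagrange duality gives

$$
g_{\mathrm{MA}}=\inf_{\nu\ge0}\ \max_{Q\text{ balanced}}\big[\mathbb E_Q\bar R+\nu\sigma(Q)\big].
$$

As $\sigma$ is bounded, we may restrict to $\nu>0$. Substitute $\beta=1/\nu$. ∎

### A.4 The Switch and the Weather

Write $b_p(w)=p^w(1-p)^{1-w}$.

**Proof of Proposition 3.** For a type-IR tilt $u$, the function $\sum_{w'}b_p(w')u(s',w')$ of $s'$ has mean 1 under both actions. The switch's channel matrix is invertible, so this function is identically 1. Under any tilted $Q$, the switch therefore obeys its usual channel. With $g=\mathbb E_Qw'$,

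$$
\sigma(Q)=H_Q(s',w'|z)-H_2(\xi)+\mathbb E_Q\log b_p(w')\le\log2-H_2(\xi)-\mathrm{kl}(g\|p).
$$

For type MA, data processing gives $D(Q)\ge\mathrm{kl}(g\|p)$, so $\sigma(Q)\le\log2-\mathrm{kl}(g\|p)$. Both bounds are attained by the stationary frequency with uniform actions and tilt $b_g(w')/b_p(w')$. Apply Theorem 1. ∎

For Theorem 4, we show that a nearly optimal agent makes the number of sunny steps fluctuate like a binomial variable. We also show that the first and last ground states nearly determine that number, which requires many states.

**Proof of Theorem 4.** Put $g^*=g_{\mathrm{IR}}$. Since $p<1/2$, we have $p<g^*<1$ and $\mathrm{kl}(g^*\|p)=\log2$. Use type-MA outcomes. As $a=s'$, we can identify them with pairs $(s',w')$. Define

$$
W(s,w)=\tfrac12b_{g^*}(w),\qquad v(w)=\log\frac{2b_p(w)}{b_{g^*}(w)},\qquad \beta=v(0)-v(1)>0 .
$$

Under $b_{g^*}$, the function $v$ has mean zero.

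Take an optimal deterministic stationary policy and a reachable recurrent class with average reward $g\ge g(M)$. Run the chain in stationarity on this class. For any $N\ge1$, let $\mathbb S_N$ be the law of $(z_1,\dots,z_N)$, and let $V_N=\sum_{t=1}^Nv(w_t)$. Then $\mathbb EV_N=N\kappa$, where $\kappa=\beta(g^*-g)$.

Each reachable state $x$ ends some path of positive weight $c_x=P_0(x_0)\prod_tG_{y_t}(x_t,x_{t+1})$. Append any outcomes $y'_1,\dots,y'_N$ to that path. By (7),

$$
c_x\,(G_{y'_1}\cdots G_{y'_N}\mathbf 1)(x)\le1.
$$

Together with (5), this gives a constant $C_M$, independent of $N$, such that

$$
\mathbb S_N\le C_M\prod_tb_p(w_t)=C_M\,e^{V_N}\,W^{\otimes N}.\tag{11}
$$

We draw two consequences from (11).

First, $d_N:=\mathrm{KL}(\mathbb S_N\|W^{\otimes N})\le\log C_M+N\kappa$. The sequence $d_N$ is superadditive, by stationarity and subadditivity of entropy. So $d_N\le d_{iN}/i$ for every $i$, and hence $d_N\le N\kappa$.

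Second, $\mathbb Ee^{-V_N}\le C_M$ for every $N$. The irreducible matrix $T(x'|\pi(x),x)e^{-v(w')}$ on the class therefore has Perron root $\lambda\le1$. Let $r>0$ be its right Perron vector, and put

$$
\Xi=V_N+N\log\lambda+\log r(x_0)-\log r(x_N).
$$

Then $\mathbb Ee^{-\Xi}=1$ and $\mathbb E\Xi\le N\kappa$. The function $e^{-t}-1+t$ is nonnegative, and it is at least $1/e$ when $|t|\ge1$. Therefore $\Pr(|\Xi|\ge1)\le eN\kappa$.

Suppose $N\kappa\le1/8$. With probability at least $1-e/8$, the variable $V_N$ lies in a fixed union of at most $n^2$ intervals of length 2, one for each pair $(x_0,x_N)$. By Pinsker's inequality, the same union has probability at least $1-e/8-1/4>0.4$ under $W^{\otimes N}$.

Under $W^{\otimes N}$, however, $V_N=Nv(0)-\beta\,\mathrm{Bin}(N,g^*)$, so each interval has probability at most $C/\sqrt N$. Hence $N\le Cn^4$. For the first integer $N$ above this bound, we must therefore have $N\kappa>1/8$. This gives $g^*-g\ge cn^{-4}$. ∎

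### A.5 Complete States

**Proof of Proposition 5.** Always $g_{\mathrm{IR}}\ge\bar g$, since $\bar M$ realizes itself. If every state is complete, each $Q\in\mathcal Q_{\mathrm{IR}}$ has $Q(z'|a,z)=\bar T(z'|a,z)$. Balance and (1) then give

$$
\mathbb E_Q\bar R=\mathbb E_Q[\bar R+h(z')-h(z)]\le\bar g .
$$

Suppose instead that $z_0$ is incomplete. Choose a nonzero function $d$ on its successors with $\sum_{z'}\bar T(z'|a,z_0)d(z')=0$ for all $a$. Then $1+\zeta d$ is a positive tilt for small $|\zeta|$.

Let $\bar R(z',a,z)=\mathbf 1[z=z_0]\,d(z')$, so that $\bar g=0$. Consider the stationary frequency with uniform actions, this tilt at $z_0$, and tilt 1 elsewhere. For small $\zeta>0$, its surplus is positive by continuity at $Q^0$. Its expected reward is a positive multiple of $\zeta\sum_{a,z'}\bar T(z'|a,z_0)d(z')^2>0$. By Theorem 1, $g_{\mathrm{IR}}>\bar g$.

Finally, assume also that all entries of $\bar T$ are positive. For each deterministic stationary policy $\pi$, let $Q^{\pi,\zeta}$ be its stationary frequency under the same tilt. This is smooth in $\zeta$. Its derivative at 0 is nonzero, because the transition law at $z_0$ has nonzero derivative. Exclude the finitely many hyperplanes of rewards orthogonal to these derivatives.

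For any remaining reward, take $\pi$ optimal. For small $\zeta$ of the appropriate sign,

$$
\mathbb E_{Q^{\pi,\zeta}}\bar R\ge\bar g+c|\zeta|,\qquad \sigma(Q^{\pi,\zeta})=-D(Q^{\pi,\zeta})\ge-C\zeta^2 .
$$

By concavity, mixing in $Q^0$ with weight $C\zeta^2/\sigma_0$ makes the surplus nonnegative. This costs only $O(\zeta^2)$ in reward, so Theorem 1 gives $g_{\mathrm{IR}}>\bar g$. ∎
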